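# A Sign Rule for the Capacity of Spherical Neural Manifolds with Correlated Axes or Correlated Centroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do correlations between object representations help or hinder a linear readout? Wakhloo, Sussman and Chung used the replica method to treat spheres in which every pair is equally correlated. They found that axis correlations act like a smaller radius and centroid correlations like a shorter centroid. We prove that each effect keeps its sign for every positive definite correlation matrix, at every finite size and every nonnegative margin. Centroids are taken independent of axes, and capacity is defined by the number of neurons required, averaged over random labels. When the centroids are independent, scaling up any pattern of axis correlations never lowers the capacity of spheres, or of any centrally symmetric manifolds. When the axes are independent and isotropic, any centroid correlation strictly lowers the capacity of spheres of any positive radius and dimension. Each effect is bounded by that of replacing every manifold with the part that cannot be predicted from the others (for centroids, at zero margin). The centroid rule can fail when the axes are also correlated. The axis rule follows from a new monotonicity theorem, of Royen's type, for Gaussian distances to convex sets.

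---

*Introduction.* The responses of a neural population to the instances of an object form a manifold. The manifold capacity is the number of such manifolds per neuron that a hyperplane can separate under random labels [1–3]. It extends the classical capacity for points [4,5], and it connects the geometry of a representation to the performance of a readout.

Real manifolds are correlated with one another. Wakhloo, Sussman and Chung [6] expressed the capacity of correlated manifolds as the mean value of a random convex program that couples all the manifolds. They solved this program by the replica method for spheres with homogeneous correlations. There, an axis correlation $\lambda$ multiplies the radius by $\sqrt{1-\lambda}$, and a centroid correlation $\psi$ multiplies the centroid norm by $\sqrt{1-\psi}$. Other solved models also have special structure, such as parallel discs [7], particular ensembles of correlated points [8,9], and uniform correlations in regression [10].

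A homogeneous correlation is a low-rank perturbation, which a readout can remove by ignoring a few directions. That argument gives no useful bound for hierarchical, local or full-rank correlations. Yet the general case is the one met in practice. Center and axis alignment are used to interpret changes of capacity in trained networks [11], and Ref. [6] proposes training objectives that correlate axes on purpose. Both uses depend on knowing which way an arbitrary correlation moves the capacity.

In this Letter we determine that direction for each kind of correlation taken separately, and we bound the size of the effect by a change of geometry. The homogeneous model turns out to be an extreme case of these bounds. Complete proofs are in the Supplementary Material (SM).

*Problem statement.* We use the model of Ref. [6]. For $\mu=1,\dots,P$, let
$$M^\mu=\Big\{u_0^\mu+\sum_{i=1}^K s_iu_i^\mu:\ s\in\mathcal S^\mu\Big\}\subset\mathbb R^N,$$
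where $K\ge1$ and the shapes $\mathcal S^\mu\subset\mathbb R^K$ are nonempty and compact. Each neuron contributes $n=P(K+1)$ coordinates to the centroids $u_0^\mu$ and axes $u_i^\mu$. These have law $\mathcal N(0,C/N)$ with $C\succ0$, independently across neurons.

Fix a margin $\kappa\ge0$. A labeling $y\in\{\pm1\}^P$ is *separable* if some $w$ with $|w|^2=N$ satisfies $y^\mu\langle w,x\rangle\ge\kappa$ for all $\mu$ and all $x\in M^\mu$. Define
$$\mathcal A^\mu=\Big\{V\in\mathbb R^{K+1}:V_0+\min_{s\in\mathcal S^\mu}\sum_{i\ge1}V_is_i\ge\kappa\Big\},\qquad \mathcal A_y=\prod_\mu y^\mu\mathcal A^\mu,$$
$$D_y(C)=\mathbb E\min_{V\in\mathcal A_y}(V-T)^\top C^{-1}(V-T),\qquad T\sim\mathcal N(0,C).\tag{1}$$
The quantity $D_y$ is the number of neurons that the labeling $y$ requires: separability sets in at $\sqrt N=\sqrt{D_y}+O(1)$ (SM, Claim 1). Let $D$ be the average of $D_y$ over uniform labels. The capacity formula of Ref. [6] is
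$$\alpha_{cor}=P/D(C),\tag{2}$$
and we take it as our definition. A smaller $D$ means a larger capacity.

Unless stated otherwise, centroids are independent of axes. We then write $C=A\oplus B$, where $A$ is the $P\times P$ centroid covariance and $B$ is the axis covariance, with $K\times K$ blocks $B_{\mu\nu}$. Let $d_\mu(a,b)$ be the value of (1) for manifold $\mu$ alone, with centroid variance $a$ and axis covariance $b$. For independent manifolds $D=\sum_\mu d_\mu$, which is the theory of Ref. [2].

We also use the *residual* covariances
$$\tilde A_\mu=1/(A^{-1})_{\mu\mu},\qquad \tilde B_\mu=[(B^{-1})_{\mu\mu}]^{-1}.$$
They describe what is left of manifold $\mu$ after regressing it on all the other manifolds.

*Symmetric manifolds with correlated axes.* Our first result allows any axis covariance.

**Theorem 1.** *Let $\mathcal S^\mu=-\mathcal S^\mu$ for all $\mu$, let $\kappa\ge0$, and let $A,B\succ0$.*

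*(a) Partition the manifolds into groups so that centroids in different groups are uncorrelated. Let $B(\gamma)$ be $B$ with all blocks between different groups multiplied by $\gamma$. Then for every labeling $y$, the function $D_y(A\oplus B(\gamma))$ is nonincreasing on $0\le\gamma\le1$.*

*(b) If $A$ is diagonal, then $D_y$ does not depend on $y$, and*
$$\sum_\mu d_\mu(A_{\mu\mu},\tilde B_\mu)\ \le\ D(A\oplus B)\ \le\ \sum_\mu d_\mu(A_{\mu\mu},B_{\mu\mu}).\tag{3}$$

With independent centroids, every manifold can be its own group, so the capacity never falls as the correlation intensity grows. The correlations may have either sign. Independent orientation, the case solved in Ref. [2], is the worst case.

As an example, take spheres of radius $r$ with $A=I$, $B_{\mu\mu}=I$ and $\tilde B_\mu\succeq(1-\lambda)I$. By (3), they have the capacity of independent spheres with some radius between $r\sqrt{1-\lambda}$ and $r$.

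Theorem 1 comes from an inequality that holds for all shapes and all tensors $C$, including those that couple centroids to axes. Let $C(\gamma)$ be $C$ with the blocks between different manifolds multiplied by $\gamma$. Let $\ell=\mathbb E\,C(\gamma)^{-1}(T-V)$ be the mean Lagrange multiplier at the optimum of (1). Up to sign, $\ell_\mu$ is the mean anchor point of manifold $\mu$, weighted by its multiplier. We prove that, for $0<\gamma\le1$,
$$\frac{d}{d\gamma}D_y(C(\gamma))\ \le\ -\sum_{\mu\ne\nu}\ell_\mu^\top C_{\mu\nu}\ell_\nu .\tag{4}$$
Correlations can therefore cost neurons only through the overlaps of mean anchor points. For symmetric shapes and $C=A\oplus B$, these means lie along the centroids.

*Comparison with Gaussian correlation inequalities.* Royen proved the Gaussian correlation inequality by establishing a monotonicity: the Gaussian probability of a product of symmetric convex sets increases as the cross-covariance is scaled up [12]. See Ref. [13] for the inequality for centered sets.

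A recent preprint [14] uses convex order to obtain a correlation inequality for expected squared distances to centered convex sets. The comparison of the two endpoints $\gamma=0$ and $\gamma=1$, which gives the upper bound in (3), is an inequality of that kind, and we do not claim it as new.

To our knowledge, the monotonicity along the whole path is new. Claim 2 of the SM implies that the expected squared Mahalanobis distance to any product of symmetric convex sets is nonincreasing in $\gamma$. This is the zero-temperature counterpart of Royen's monotonicity. Its proof rests on an inequality for pairs of orthogonal projections.

*Spheres with correlated centroids.* Centroid correlations act in the opposite direction.

**Theorem 2.** *Let $\mathcal S^\mu$ be the Euclidean ball of any radius $r_\mu>0$ in $\mathbb R^K$, let $B=I$, and let $\kappa\ge0$. For every $A\succ0$,*
$$D(A\oplus I)\ \ge\ \sum_\mu d_\mu(A_{\mu\mu},I),\tag{5}$$
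*with equality only if $A$ is diagonal. If $\kappa=0$, then also*
$$D(A\oplus I)\ \le\ \sum_\mu d_\mu(\tilde A_\mu,I).\tag{6}$$

As an example, take identical spheres at zero margin with $A_{\mu\mu}=1$ and $\tilde A_\mu\ge1-\psi$. They have the capacity of independent spheres with some centroid norm between $\sqrt{1-\psi}$ and $1$.

The average over labels is essential here, since correlated centroids can make a particular labeling easier. The proof extends Cover's recursion [4]. At zero margin, a point with a random label acts on the other points like a fair mixture of no constraint and one linear equation. We show that a sphere with a random label burdens the other manifolds at least as much as a suitable mixture of Gaussian measurements of its centroid field. Such measurements only reduce the variances of the remaining centroids, so the spheres can be removed one at a time.

*Both kinds of correlation together.* Let $A_\psi=(1-\psi)I+\psi\mathbf 1\mathbf 1^\top$ and $B_\lambda=A_\lambda\otimes I_K$, with $0\le\psi,\lambda<1$. These are the homogeneous covariances of Ref. [6].

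**Theorem 3.** *Let all manifolds have the same shape $\mathcal S=-\mathcal S$, and let $\kappa\ge0$.*

*(a) For every $A\succ0$,*
$$0\le D(A\oplus B_\lambda)-D(A\oplus(1-\lambda)I)\le K.$$

*(b) For every $B\succ0$ with $B_{\mu\mu}=I$,*
$$-c_0\sqrt P\le D(A_\psi\oplus B)-D((1-\psi)I\oplus B)\le1,$$
*where $c_0$ depends only on $\mathcal S$, $\kappa$ and $\psi$.*

*(c) For $P=2$, $K=1$ and $\kappa=0$, there are a segment $\mathcal S$ and positive definite correlation matrices $A,B$ such that $D(A\oplus B)<D(I\oplus B)$.*

Since $D$ is of order $P$, parts (a) and (b) together prove the rescaling found in Ref. [6], for every symmetric shape. In that model the residual variances tend to $1-\psi$ and $1-\lambda$. The residual bounds in (3) and (6) are therefore attained asymptotically.

Parts (a) and (b) also show that, for identical spheres, each sign rule holds to leading order when the other kind of correlation is homogeneous. Part (c) shows that the centroid rule needs some assumption on the axes. Taking independent copies of the pair makes the violation proportional to $P$.

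*Discussion.* We have shown that the duality of Ref. [6] extends to arbitrary correlation matrices, one kind at a time, as a pair of inequalities. Axis correlations shrink a symmetric manifold, at most to its residual geometry. Centroid correlations pull a sphere toward the origin, at zero margin at most to its residual centroid. Within the Gaussian model, Theorem 1 supports training objectives that correlate axes, provided they preserve each manifold's own geometry and keep the centroids uncorrelated.

Three questions remain open. First, we do not know whether Theorem 1 holds for an arbitrary centroid covariance. Second, we have not extended Theorem 2 to other shapes, or the bound (6) to positive margin. Third, for nondiagonal $A$, Theorem 2 concerns the label average (2), and we do not prove that $D_y$ concentrates around it.

---

# Supplementary Material

## 1. The Separability Threshold and Basic Identities

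Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $g$ is a standard normal vector.

Let $f$ be a closed proper convex function on $\mathbb R^n$, with conjugate $f^*$. For $C\succ0$, its Moreau envelope is
$$e_C(T)=\min_V\Big\{\tfrac12(V-T)^\top C^{-1}(V-T)+f(V)\Big\}=\max_\Lambda\Big\{\Lambda\cdot T-\tfrac12\Lambda^\top C\Lambda-f^*(\Lambda)\Big\}.\tag{S1}$$
The maximizer $\Lambda(T)=\nabla e_C(T)=C^{-1}(T-V)$ is unique and Lipschitz in $T$. Put $D_f(C)=2\,\mathbb E\,e_C(T)$ for $T\sim\mathcal N(0,C)$. When $f$ is $0$ on $\mathcal A_y$ and $+\infty$ elsewhere, $D_f=D_y$.

Completing the square in the second form of (S1) gives Moreau's duality,
$$D_f(C)+D_{f^*}(C^{-1})=n.\tag{S2}$$
If $LL^\top=C$, with $L$ possibly rectangular, then minimizing first over $\{z:Lz=V\}$ gives
$$D_y(C)=\mathbb E\min\{|z-g|^2:\ Lz\in\mathcal A_y\}.\tag{S3}$$
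Appending columns to $L$, and setting the new coordinates of $z$ to zero, gives
$$D_y(C+C')\le D_y(C)+\operatorname{rank}C'\qquad\text{for }C'\succeq0.\tag{S4}$$

The next claim is a standard consequence of Gordon's inequality [15]; see Ref. [16] for the case of cones. It gives $D_y$ its meaning and is not used in the other proofs.

**Claim 1.** *Fix $y$ and $t>0$. If $\sqrt N\ge\sqrt{D_y}+1+t$, then $y$ is separable with probability at least $1-2e^{-t^2/4}$. If $\sqrt N\le\sqrt{D_y}-1-t$, it is separable with probability at most $2e^{-t^2/4}$.*

*Proof.* Let $\mathcal K=C^{-1/2}\mathcal A_y$, and let $\Xi$ be an $n\times N$ standard Gaussian matrix. Separability means that $\Xi\omega\in\mathcal K$ for some unit vector $\omega$. The set $\mathcal K$ is a translated cone with nonempty interior. Its support function $\sigma$ is therefore linear on a closed cone and infinite elsewhere. Below, $a$ ranges over the unit vectors of that cone.

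If $y$ is separable, then $\min_\omega\max_a[a\cdot\Xi\omega-\sigma(a)]\le0$.

Suppose $y$ is not separable. Since $0\notin\operatorname{int}\mathcal K$ and $s\mathcal K\subset\mathcal K$ for $s\ge1$, the image of the unit ball under $\Xi$ misses $\operatorname{int}\mathcal K$. A separating hyperplane then gives $\min_a\max_\omega[a\cdot\Xi\omega+\sigma(a)]\le0$.

Gordon's inequality says that the probability that such a min–max is nonpositive is at most twice the same probability with $a\cdot\Xi\omega$ replaced by $g\cdot a+h\cdot\omega$. Here $h\sim\mathcal N(0,I_N)$ is independent of $g$. Hence
$$\Pr(\text{separable})\le2\Pr\big(\operatorname{dist}(g,\mathcal K)\le|h|\big),\qquad \Pr(\text{not separable})\le2\Pr\big(|h|\le\operatorname{dist}(g,\mathcal K)\big).$$
Both $|h|$ and $\operatorname{dist}(g,\mathcal K)$ are 1-Lipschitz. Their means therefore lie in $[\sqrt N-1,\sqrt N]$ and $[\sqrt{D_y}-1,\sqrt{D_y}]$. Gaussian concentration for their $\sqrt2$-Lipschitz difference finishes the proof. ∎

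## 2. Monotonicity for General Manifolds with Arbitrary Correlations

**Claim 2.** *Split the coordinates of $\mathbb R^n$ into blocks, and let $f(V)=\sum_\mu f_\mu(V_\mu)$ with each $f_\mu$ closed, proper and convex. Let $C\succ0$ have block-diagonal part $C_0$, and put $\ell=\mathbb E\Lambda(T)$. The derivative of $D_f$ at $C$ in a symmetric direction $\dot C$ is*
$$\operatorname{tr}(G\dot C)-\ell^\top\dot C\ell,\tag{S5}$$
*where the matrix $G$ satisfies*
$$G\succeq0,\qquad \operatorname{tr}[G(C-C_0)]\le0.\tag{S6}$$

*Proof.* Let $W(T)=\nabla\Lambda(T)$. This matrix exists almost everywhere and is symmetric and bounded.

By the second form of (S1), $e_C(T)$ is continuously differentiable in $(C,T)$, with $\partial_Ce_C=-\frac12\Lambda\Lambda^\top$. Also, $\Lambda$ grows at most linearly in $T$, locally uniformly in $C$. We may therefore write $T=Lg$ with $L=C^{1/2}$ and differentiate under the expectation. Gaussian integration by parts gives
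$$\dot D_f=2\,\mathbb E[\Lambda\cdot\dot Lg]-\mathbb E[\Lambda^\top\dot C\Lambda]=\operatorname{tr}\big[(\mathbb EW-\mathbb E\Lambda\Lambda^\top)\dot C\big].$$
This is (S5), with $G=\mathbb EW-\operatorname{Cov}\Lambda$.

Let $T_q=qT+\sqrt{1-q^2}\,T'$, where $T'$ is an independent copy of $T$. The Gaussian covariance identity for Lipschitz maps [17] reads
$$\operatorname{Cov}\Lambda=\int_0^1\mathbb E[W(T)\,C\,W(T_q)]\,dq.$$
The pair $(T,T_q)$ is exchangeable, so
$$G=\frac12\int_0^1\mathbb E\,\Gamma\big(W(T),W(T_q)\big)\,dq,\qquad \Gamma(W,W')=W+W'-WCW'-W'CW.$$

Call a subspace $F=\bigoplus_\mu F_\mu$, with $F_\mu$ inside block $\mu$, a *product subspace*. Put $W_F=Q(Q^\top CQ)^{-1}Q^\top$, where the columns of $Q$ are any basis of $F$, and put $W_{\{0\}}=0$. By Lemma 1 below, $W(T)$ is almost surely a convex combination of such matrices.

Since $\Gamma$ is affine in each argument, it suffices to check (S6) for $\Gamma(W_F,W_{F'})$. From $W_FCW_F=W_F$ we get
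$$\Gamma(W_F,W_{F'})=(W_F-W_{F'})\,C\,(W_F-W_{F'})\succeq0 .$$
The trace inequality is Lemma 2 below. ∎

On the path $C(\gamma)=C_0+\gamma(C-C_0)$, we have $\dot C=(C(\gamma)-C_0)/\gamma$. Claim 2, applied at $C(\gamma)$, thus gives (4).

*Proof of Theorem 1.* Changing the sign of all axis coordinates preserves both $A\oplus B$ and $\mathcal A_y$. Hence the axis coordinates of $\ell$ vanish.

For (a), apply Claim 2 with the groups as blocks. The direction $\dot C$ involves only axis coordinates, so $\ell^\top\dot C\ell=0$. The derivative in $\gamma$ is then nonpositive by (S6).

For (b), change the sign of one centroid coordinate. This preserves $C$ when $A$ is diagonal, and it maps $\mathcal A^\mu$ to $-\mathcal A^\mu$. Thus $D_y$ does not depend on $y$. The upper bound in (3) is part (a) with singleton groups.

The conjugate $f^*$ is also a sum over manifolds and is also even in the axis coordinates. Moreover, $C^{-1}=A^{-1}\oplus B^{-1}$ has a diagonal centroid part. The same argument therefore gives $D_{f^*}(C^{-1})\le D_{f^*}((C^{-1})_0)$. Applying (S2) to both sides gives
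$$D_f(C)\ge D_f\big([(C^{-1})_0]^{-1}\big),$$
which is the lower bound in (3). ∎

The inequality $G\succeq0$ and the vanishing of the axis part of $\ell$ also give an analogue of Anderson's inequality. For symmetric shapes and every $A\succ0$,
$$0\prec B\preceq B'\quad\Longrightarrow\quad D_y(A\oplus B)\le D_y(A\oplus B').\tag{S7}$$

**Lemma 1.** *For almost every $T$, the matrix $W(T)$ is a convex combination of matrices $W_F$, with each $F$ a product subspace.*

*Proof.* Choose $\epsilon>0$ with $C'=C-\epsilon I\succ0$, and let
$$f^\epsilon(V)=\min_{V'}\Big\{f(V')+\frac{|V-V'|^2}{2\epsilon}\Big\}.$$
This convex function is a sum over blocks and has a $1/\epsilon$-Lipschitz gradient. Its conjugate is $f^*+\epsilon|\Lambda|^2/2$. Replacing $(f,C)$ by $(f^\epsilon,C')$ therefore leaves (S1) unchanged, and
$$\Lambda(T)=\nabla f^\epsilon(V),\qquad T=V+C'\nabla f^\epsilon(V).$$

The map $V\mapsto T$ is a Lipschitz bijection, with Lipschitz inverse $T\mapsto T-C'\Lambda(T)$. So the chain rule applies almost everywhere and gives $W=H(I-C'W)$. Here $H=\nabla^2f^\epsilon(V)$ is block diagonal, with $0\preceq H\preceq I/\epsilon$.

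Diagonalize $H$ within each block, and call its eigenvalues $h_i$. The rows and columns of $W$ with $h_i=0$ vanish. On the other coordinates, $W$ is the inverse of the corresponding principal submatrix of $C+\operatorname{diag}(\delta_i)$, where $\delta_i=1/h_i-\epsilon\ge0$.

As a function of a single $\delta_i$, the Sherman–Morrison formula gives
$$W(\delta_i)=W(0)-\frac{\delta_i}{1+\delta_iW(0)_{ii}}\,W(0)e_ie_i^\top W(0).$$
This lies on the segment between $W(0)$ and $W(\infty)$, and $\delta_i=\infty$ amounts to deleting coordinate $i$. Repeat this for every $i$. It expresses $W$ as a convex combination of matrices $W_F$, with $F$ spanned by a subset of the eigenvectors. Each such $F$ is a product subspace. ∎

**Lemma 2.** *Let $F,F'$ be product subspaces, and put $\Delta=W_F-W_{F'}$. Then*
$$\operatorname{tr}(C\Delta C\Delta)\le\operatorname{tr}(C_0\Delta C\Delta).$$

*Proof.* After a change of coordinates within each block, we may assume $C_0=I$. Write $C=X^\top X$ with $X=(X_1,\dots,X_P)$ square, so that $X_\mu^\top X_\mu=I$. All norms below are Frobenius norms.

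Let $p_\mu$ be the orthogonal projection onto $F_\mu$, and let $a_\mu$ be the $\mu$th block row of $W_FX^\top$. Then
$$J=XW_FX^\top=\sum_\mu X_\mu a_\mu$$
is the orthogonal projection onto $XF$. The definition of $W_F$ gives
$$JX_\mu p_\mu=X_\mu p_\mu,\qquad a_\mu=p_\mu a_\mu=a_\mu J,\qquad a_\mu X_\mu p_\mu=p_\mu .\tag{S8}$$
Primes denote the same objects for $F'$. In this notation, the lemma states that
$$\|J-J'\|^2\le\sum_\mu\|a_\mu-a'_\mu\|^2 .$$

Set
$$x_\mu=\|a_\mu(I-J')\|,\quad z_\mu=\|(I-p'_\mu)p_\mu\|,\quad x'_\mu=\|a'_\mu(I-J)\|,\quad z'_\mu=\|(I-p_\mu)p'_\mu\|.$$
By (S8), $(I-J')X_\mu p_\mu=(I-J')X_\mu(I-p'_\mu)p_\mu$, and this has norm at most $z_\mu$. The Cauchy–Schwarz inequality gives
$$\operatorname{tr}[(I-J')J]=\sum_\mu\operatorname{tr}\big[(I-J')X_\mu p_\mu\,a_\mu(I-J')\big]\le\sum_\mu x_\mu z_\mu .$$
Adding the same bound with primes exchanged yields
$$\|J-J'\|^2\le\sum_\mu(x_\mu z_\mu+x'_\mu z'_\mu).\tag{S9}$$

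On the other hand, $a_\mu(I-J)=0$, so
$$\|a_\mu-a'_\mu\|^2=x_\mu'^2+\|(a_\mu-a'_\mu)J\|^2 .$$
Multiplying by contractions and using (S8), we get
$$\|(a_\mu-a'_\mu)J\|\ge\|(I-p'_\mu)(a_\mu-a'_\mu)JX_\mu p_\mu\|=\|(I-p'_\mu)p_\mu\|=z_\mu .$$
Thus $\|a_\mu-a'_\mu\|^2\ge x_\mu'^2+z_\mu^2$. By symmetry, $\|a_\mu-a'_\mu\|^2\ge x_\mu^2+z_\mu'^2$ as well. The average of these two bounds is at least $x_\mu z_\mu+x'_\mu z'_\mu$. Together with (S9), this proves the lemma. ∎

## 3. The Capacity for Spheres with Arbitrary Centroid Correlations

For $R>0$ and $\kappa\ge0$, let
$$\mathcal C(R,\kappa)=\{(v,x)\in\mathbb R\times\mathbb R^K:\ v\ge\kappa+R|x|\},$$
and let $d(R,\kappa)$ be the expected squared distance from $(Z,g)$ to this set. For a sphere of radius $r_\mu$,
$$d_\mu(a,I)=d(r_\mu/\sqrt a,\ \kappa/\sqrt a).$$
This is strictly decreasing in $a$, because the set grows strictly with $a$.

**Claim 3.** *For all $R>0$, $\kappa\ge0$ and $K\ge1$, there is a random variable $\chi\in[0,1]$, with $\Pr(\chi<1)>0$, that has the following property. For every differentiable convex $\Psi:\mathbb R\to[0,\infty)$ of at most quadratic growth,*
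$$\mathbb E\min_{(v,x)\in y\,\mathcal C(R,\kappa)}\Big\{\tfrac12(v-Z)^2+\tfrac12|x-g|^2+\Psi(v)\Big\}\ \ge\ \tfrac12d(R,\kappa)+\mathbb E\min_z\Big\{\tfrac12(z-Z)^2+\Psi(\sqrt\chi\,z)\Big\}.\tag{S10}$$
*Here $y$ is a uniform sign, and $y,Z,g,\chi$ are independent.*

*Proof.* We may add $\epsilon v^2$ to $\Psi$ and let $\epsilon\downarrow0$ at the end, by monotone convergence. So assume that $\Psi'$ is an increasing bijection of $\mathbb R$, and put $v(\beta)=(\Psi')^{-1}(-\beta)$.

Let $k:\mathbb R\to[0,\infty]$ be closed and strongly convex, with minimum $0$. Its response to a force $\beta$ is
$$X(\beta)=\operatorname*{argmin}_v\{k(v)-\beta v\}=(k^*)'(\beta).$$
By Fenchel duality, $\min(k+\Psi)=\max_\beta\{-k^*(\beta)-\Psi^*(-\beta)\}$. The concave function being maximized equals $\min\Psi$ at $\beta=0$ and has derivative $v(\beta)-X(\beta)$. Hence
$$\min(k+\Psi)=\min\Psi+\int_0^\infty\Big[\big(v(\beta)-X(\beta)\big)_++\big(X(-\beta)-v(-\beta)\big)_+\Big]d\beta .$$
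Suppose $k$ is random and $X(-\beta)$ has the law of $-X(\beta)$. Then
$$\mathbb E\min(k+\Psi)=\min\Psi+\int_0^\infty\Big[\mathbb E\big(v(\beta)-X(\beta)\big)_++\mathbb E\big(-v(-\beta)-X(\beta)\big)_+\Big]d\beta .\tag{S11}$$

After subtracting $\frac12d(R,\kappa)$, both sides of (S10) have this form.

- On the left, $k(v)$ is the minimum of the quadratic terms over admissible $x$, less its own minimum over $v$. The response $X_\beta$ is the first coordinate of the projection of $(Z+\beta,g)$ onto $y\,\mathcal C(R,\kappa)$.
- On the right, $k(v)=(v-\sqrt\chi Z)^2/2\chi$, which is read as the constraint $v=0$ when $\chi=0$. The response is $Y_\beta=\sqrt\chi\,Z+\chi\beta$.

Both responses have the required symmetry, as one sees by sending $(y,Z)$ to $(-y,-Z)$. Lemma 3 below supplies a $\chi$ for which each term in the integrand of (S11) is at least as large for $X_\beta$ as for $Y_\beta$. ∎

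*Proof of Theorem 2.* We prove (5) by induction on $P$. The case $P=1$ is an identity.

Put $a=A_{PP}$ and $b=(A_{\nu P}/\sqrt a)_{\nu<P}$. Let $\hat A=(A_{\mu\nu})_{\mu,\nu<P}-bb^\top$ be the Schur complement, which is positive definite. In (S3), parametrize the centroid fields as
$$V_0^P=\sqrt a\,v,\qquad (V_0^\nu)_{\nu<P}=v\,b+\hat A^{1/2}w .$$
For fixed $v$, minimize over $w$ and over the axis fields of the first $P-1$ spheres. Let $\Psi(v)$ be half the resulting cost.

The function $\Psi$ is the envelope $e_{\hat A\oplus I}$ restricted to a line. It is therefore convex, differentiable, nonnegative and of at most quadratic growth. It is independent of $y^P$, and of the Gaussian coordinates paired with $v$ and with the axis field $x$ of sphere $P$.

The constraint on sphere $P$ is $(v,x)\in y^P\mathcal C(r_P/\sqrt a,\kappa/\sqrt a)$. Apply Claim 3 conditionally on $\Psi$. On the right side of (S10), the remaining centroid fields are $\sqrt\chi\,z\,b+\hat A^{1/2}w$. By (S3),
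$$D(A\oplus I)\ \ge\ d_P(A_{PP},I)+\mathbb E_\chi\,D\big((\hat A+\chi\,bb^\top)\oplus I\big).$$
The matrix $\hat A+\chi bb^\top$ has diagonal entries $A_{\nu\nu}-(1-\chi)b_\nu^2\le A_{\nu\nu}$. The induction hypothesis and the monotonicity of $d_\nu$ now give (5).

If $A$ is not diagonal, order the spheres so that $b\ne0$. The inequality is then strict, because $\Pr(\chi<1)>0$.

Finally, let $\kappa=0$. The polar of $\mathcal C(r,0)$ is $-\mathcal C(1/r,0)$. By (S2), the values of $D$ for $(A,r_\mu)$ and for $(A^{-1},1/r_\mu)$ sum to $P(K+1)$. Apply (5) to the second system, and then apply (S2) to each single sphere. This gives (6). ∎

**Lemma 3.** *There is a random variable $\chi\in[0,1]$, with $\Pr(\chi<1)>0$ and with law depending only on $R$ and $K$, such that*
$$\mathbb E(u-X_\beta)_+\ \ge\ \mathbb E(u-Y_\beta)_+\qquad\text{for all }\beta\ge0,\ u\in\mathbb R.\tag{S12}$$

*Proof.* Put $\rho=|g|$, $c=R/\sqrt{1+R^2}$ and $s=1/\sqrt{1+R^2}$. The first coordinate of the projection of $(t,g)$ onto $\mathcal C(R,0)$ is
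$$V(t)=\max\{t,\ c^2t+cs\rho,\ 0\}=c^2(t+\rho/R)_++s^2(t-R\rho)_+ .\tag{S13}$$
With a margin, it is $V^\kappa(t)=\kappa+V(t-\kappa)$. We suppress the dependence on $\rho$. For a nonnegative function $U$ of $(t,\rho)$, define
$$\mathcal I[U]=\mathbb E\big(u-U(Z+\beta)\big)_++\mathbb E\big(u+U(Z-\beta)\big)_+ .$$
Averaging over the label gives $2\,\mathbb E(u-X_\beta)_+=\mathcal I[V^\kappa]$.

*Step 1: a comparison.* Suppose that $m\ge0$, and that $m(-t)\ge m(t)$ for $t\ge0$. Then
$$\mathbb E\,m(Z-\beta)-\mathbb E\,m(Z+\beta)=\mathbb E\int_0^\infty[m(-t)-m(t)]\,[\phi(t-\beta)-\phi(t+\beta)]\,dt\ \ge\ 0.\tag{S14}$$
It follows that $\mathcal I[U+m]\ge\mathcal I[U]$. Indeed, for $u\le0$ the first term of $\mathcal I$ vanishes and the second is monotone in $U$. For $u>0$, the first term falls by at most $\mathbb E\,m(Z+\beta)$, while the second rises by exactly $\mathbb E\,m(Z-\beta)$.

*Step 2: removing the margin.* The function $V$ is convex, with slopes in $[0,1]$. Hence
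$$V^\kappa(t)-V(t)=\int_0^\kappa[1-V'(t-t')]\,dt'$$
is nonnegative and nonincreasing in $t$. By Step 1, $\mathcal I[V^\kappa]\ge\mathcal I[V]$.

*Step 3: the case $R\le1$.* Let $m=V-t_+$. For $t\ge0$, we have $m(t)=(cs\rho-s^2t)_+$ and $m(-t)=(cs\rho-c^2t)_+$. Since $c\le s$, Step 1 gives
$$\mathcal I[V]\ \ge\ \mathcal I[t_+]=u_++\mathbb E(u-Z-\beta)_+ .$$
This is (S12), with $\chi$ uniform on $\{0,1\}$.

*Step 4: the case $R>1$.* For $\beta\in\mathbb R$, define
$$F(\beta)=\mathbb E\,V(Z+\beta),\qquad F_0(\beta)=\mathbb E(cZ+c^2\beta)_+,\qquad \theta=\min\Big\{1,\frac{F(0)}{2F_0(0)}\Big\}.$$
Let $\chi=c^2$ with probability $\theta$, and $\chi=0$ otherwise. For $v\ge0$, put
$$\Theta_\beta(v)=\mathbb E\big(V(Z+\beta)-v\big)_+-2\theta\,\mathbb E(cZ+c^2\beta-v)_+ .$$
Using $(u-x)_+=u-x+(x-u)_+$ and $F_0(\beta)-F_0(-\beta)=c^2\beta$, we find
$$\mathcal I[V]-2\,\mathbb E(u-Y_\beta)_+=\begin{cases}\Theta_{-\beta}(-u),&u\le0,\\[2pt] \Theta_\beta(u)+\Theta_{-\beta}(0)-\Theta_\beta(0),&u>0.\end{cases}$$
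We now use Lemma 4 below. The first line is nonnegative by parts (i) and (ii). By part (i), the second line is at least
$$\min\{\Theta_{-\beta}(0)-\Theta_\beta(0),\ \Theta_{-\beta}(0)\},$$
which is nonnegative by parts (ii) and (iii). ∎

**Lemma 4.** *Let $R>1$. Then:*

*(i) $\Theta_\beta(v)\ge\min\{0,\Theta_\beta(0)\}$ for all $\beta\in\mathbb R$ and $v\ge0$;*

*(ii) $\Theta_{-\beta}(0)\ge0$ for $\beta\ge0$;*

*(iii) $\Theta_{-\beta}(0)\ge\Theta_\beta(0)$ for $\beta\ge0$.*

*Proof.* (i) The pair $(t,\rho)=(Z+\beta,|g|)$ has density proportional to $\rho^{K-1}e^{-(t^2+\rho^2)/2+\beta t}$. A value $V=v>0$ arises in two ways:

- from inside the cone, where $t=v$ and $\rho\le v/R$;
- from outside the cone, where $(t,\rho)=\frac vc(c,s)+z(-s,c)$ with $z\ge0$.

The density of $V(Z+\beta)$ on $(0,\infty)$ is therefore proportional to
$$e^{\beta v-v^2/2}\int_0^{v/R}\rho^{K-1}e^{-\rho^2/2}\,d\rho\ +\ \frac{e^{\beta v-v^2/2c^2}}{c}\int_0^\infty\Big(\frac vR+cz\Big)^{K-1}e^{-z^2/2-\beta sz}\,dz .$$
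The density of $cZ+c^2\beta$ is proportional to $e^{\beta v-v^2/2c^2}$. Since $c<1$, the ratio of the first density to the second increases to infinity with $v$.

Now $\Theta_\beta''$ is the first density minus $2\theta$ times the second. So $\Theta_\beta$ is concave on some interval $[0,v_*]$, possibly a single point, and convex on $[v_*,\infty)$. It tends to $0$ at infinity, and so it is nonnegative on $[v_*,\infty)$. Concavity on $[0,v_*]$ then gives (i).

For the other two parts, we first show that $F/F_0$ is nonincreasing on $\mathbb R$. The function $L(x)=\mathbb E(Z+x)_+=x\Phi(x)+\phi(x)$ satisfies $L=xL'+L''$. By (S13), $F(\beta)=\mathbb E\,H(\beta,\rho)$, where
$$H(\beta,\rho)=c^2L(\beta+\rho/R)+s^2L(\beta-R\rho).$$
Direct differentiation gives
$$H-\beta H_\beta=H_{\beta\beta}+\rho H_\rho,\qquad H_\rho=cs\,[\Phi(\beta+\rho/R)-\Phi(\beta-R\rho)]\ge0,\qquad H_{\rho\rho}\ge R^{-2}H_{\beta\beta}.$$
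The last inequality uses $R\ge1$.

Because $H_\rho\ge0$, integration by parts against $\rho^{K-1}e^{-\rho^2/2}$ gives $\mathbb E[\rho H_\rho]\ge\mathbb E H_{\rho\rho}$. Since $1+R^{-2}=c^{-2}$, we obtain
$$F''\le c^2(F-\beta F').$$
The function $F_0(\beta)=cL(c\beta)$ satisfies this with equality.

The Wronskian $\mathcal W=F'F_0-FF_0'$ therefore obeys $\mathcal W'\le-c^2\beta\,\mathcal W$, so $e^{c^2\beta^2/2}\mathcal W$ is nonincreasing. As $\beta\to-\infty$, both $e^{c^2\beta^2/2}F_0$ and $e^{c^2\beta^2/2}F_0'$ stay bounded, while $F$ and $F'$ tend to $0$. Hence $\mathcal W\le0$ everywhere, and $F/F_0$ is nonincreasing.

(ii) We have $\Theta_\beta(0)=F(\beta)-2\theta F_0(\beta)$. For $\beta\ge0$,
$$\frac{F(-\beta)}{F_0(-\beta)}\ge\frac{F(0)}{F_0(0)}\ge2\theta .$$

(iii) If $\theta<1$, then $2\theta=F(0)/F_0(0)$, and so $\Theta_\beta(0)\le0\le\Theta_{-\beta}(0)$.

If $\theta=1$, write $V(t)=c^2t+cs\rho+m(t)$. For $t\ge0$,
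$$m(-t)=(c^2t-cs\rho)_+\ \ge\ (s^2t-cs\rho)_+=m(t).$$
By (S14), $F(\beta)-F(-\beta)\le2c^2\beta=2[F_0(\beta)-F_0(-\beta)]$, which is (iii). ∎

## 4. Simultaneous Axis and Centroid Correlations

*Proof of Theorem 3(a).* The matrix $B_\lambda-(1-\lambda)I$ is positive semidefinite and has rank at most $K$. Apply (S7) and (S4). ∎

*Proof of Theorem 3(b).* The upper bound is (S4). For the lower bound, let $C^\circ=(1-\psi)I\oplus B$ and $T^\circ\sim\mathcal N(0,C^\circ)$. Adding an independent $\sqrt\psi\,Z$ to every centroid coordinate of $T^\circ$ produces a vector with covariance $A_\psi\oplus B$.

Write the dual variable in (S1) as $\Lambda^\mu=(-y^\mu\eta_\mu,\xi^\mu)$. Then $f^*(\Lambda)=-\kappa\sum_\mu\eta_\mu$ if $\eta_\mu\ge0$ and $\xi^\mu\in\eta_\mu\operatorname{conv}\mathcal S$ for all $\mu$. Otherwise $f^*(\Lambda)=\infty$. Two facts follow.

- Increasing any $\eta_\mu$ keeps $f^*$ finite, because $0\in\operatorname{conv}\mathcal S$.
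- If $\sum_\mu y^\mu\eta_\mu=0$, the dual objective is the same for $A_\psi\oplus B$ as for $C^\circ$.

Let $(\eta,\xi)$ be optimal for $C^\circ$. The vector $\eta$ and the optimal value depend only on the products $y^\mu T_0^{\circ\mu}$ and on the axis part of $T^\circ$. They are therefore independent of $y$. By Theorem 1,
$$(1-\psi)\,\mathbb E|\eta|^2\le\mathbb E\,\Lambda^\top C^\circ\Lambda=D(C^\circ)=O(P).$$
Hence the imbalance $\Sigma=\sum_\mu y^\mu\eta_\mu$ has $\mathbb E\Sigma^2=\mathbb E|\eta|^2=O(P)$.

Suppose each label occurs at least $P/4$ times. Cancel $\Sigma$ by adding equal increments $\delta_\mu\ge0$ to those $\eta_\mu$ whose label is opposite to the sign of $\Sigma$. Then $|\delta|^2\le4\Sigma^2/P$. Twice the dual objective falls by at most
$$|\delta|\,\big(2|T_0^\circ|+2|\eta|+|\delta|\big).$$
By the Cauchy–Schwarz inequality, this has expectation $O(\sqrt P)$.

For the other labelings, which have probability at most $2e^{-P/8}$, take $\Lambda=0$. This loses $O(1)$ in expectation. All implied constants depend only on $\mathcal S$, $\kappa$ and $\psi$. ∎

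*Proof of Theorem 3(c).* Let $\mathcal S=[-1/\epsilon,1/\epsilon]$, and first let the two segments share a single axis. Put $m(V)=\min(y^1V^1,y^2V^2)$ and $\|V\|_A^2=V^\top A^{-1}V$. Minimizing over the common axis field gives
$$D=\mathbb E\min_{m(V)\ge0}\Big\{\|V-T\|_A^2+\big(|Z|-\epsilon\,m(V)\big)_+^2\Big\},\qquad T\sim\mathcal N(0,A).$$

At $\epsilon=0$ this equals $2$ for every $A$. To see this, note that the expected squared distance to a planar wedge of angle $\vartheta$ is $\frac32-\vartheta/\pi$, and that the four angles sum to $2\pi$.

Let $V^0$ be the minimizer at $\epsilon=0$. Every feasible $V$ satisfies $\|V-T\|_A^2\ge\|V^0-T\|_A^2+\|V-V^0\|_A^2$, and $m$ is Lipschitz. Also, $(|Z|-\epsilon m)_+^2$ lies between $Z^2-2\epsilon|Z|m$ and $(|Z|-\epsilon m)^2$. It follows that
$$D=2-2\epsilon\,\mathbb E|Z|\;\mathbb E\,m(V^0)+O(\epsilon^2).$$

The quantity $m(V^0)$ vanishes unless $y$ is the sign pattern of $T$, in which case $V^0=T$. Thus
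$$\mathbb E\,m(V^0)=\tfrac14\,\mathbb E\min(|T^1|,|T^2|).$$
This is strictly larger when the centroid correlation is close to $1$ than when it is $0$. For such an $A$ and a small $\epsilon$, we get $D(A\oplus B)<D(I\oplus B)$.

It remains to make $B$ positive definite. Minimizing over the centroid fields first writes $D$ as $\mathbb E\min_x\{|x-g|^2+h(B^{1/2}x)\}$, where $h\ge0$ is a finite convex function of quadratic growth. By dominated convergence, this is continuous in $B\succeq0$. The strict inequality therefore persists for axis correlations slightly below $1$. ∎
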